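# Polynomial Worst-Case Upper Bound for Degree-Two Satisfiability with Δ-Matroid Clauses of Bounded Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** Branching algorithms for exact 3-satisfiability stop once every variable occurs at most twice, because what remains is a matching problem. Feder proved that an NP-complete Boolean constraint language with constants stays NP-complete at degree two unless all its relations are Δ-matroids. Polynomial algorithms have been known only for special classes of Δ-matroids. We give one for every finite set of Δ-matroids. More precisely, suppose a formula has $m$ clauses, each an arbitrary Δ-matroid relation of arity at most $d$, and every variable occurs at most twice. We decide its satisfiability deterministically in time $2^{O(d)}m^{O(1)}$. This completes the P versus NP-complete dichotomy for degree-two satisfiability over finite Boolean languages that contain both constants.

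## 1 Introduction

Exact 3-satisfiability (X3SAT) is NP-complete, but it reduces to perfect matching when no variable occurs more than twice. The algorithm of Zhou and Yin [1] is built on this fact: it branches until all degrees are at most two and then calls a matching algorithm [2]. To use this scheme for other kinds of clauses, one must know which of them are easy at degree two. This is the degree-two version of Schaefer's classification problem [3], also called the Boolean edge CSP.

Feder [4] proved the hardness half of the answer. When both constants are available, a single relation that is not a Δ-matroid is enough to keep an NP-complete language NP-complete at degree two. The algorithmic half has advanced one class at a time. Cornuéjols' algorithm for general factors [5] handles the symmetric Δ-matroids. Istrate [6] treated the compact ones, Feder [4] the co-independent ones, and Dalmau and Ford [7] the local ones. Geelen, Iwata and Murota [8] solved the linear case, and Feder and Ford [9] added the zebra Δ-matroids. Kazda, Kolmogorov and Rolínek [10] extended the blossom algorithm to even Δ-matroids, and then to the efficiently coverable ones, which include the earlier classes. The even case has since been applied to restricted matchings [11] and studied with valuations [12].

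However, not every Δ-matroid is coverable [10], and to our knowledge no polynomial algorithm was known for the general case. The difficulty is that a general Δ-matroid has tuples of both parities. An augmenting walk can then end inside a blossom, at a tuple that is lost when the blossom is contracted.

The aim of this paper is to close this case. For arbitrary Δ-matroid clauses of length at most $d$ we obtain the bound $2^{O(d)}m^{O(1)}$, where $m$ is the number of clauses (Theorem 13). The dichotomy for finite languages with constants follows (Theorem 14). The main tool is the *splicing principle*: when our search cannot remove an inconsistent variable, the current assignment can be spliced with any solution so that only this variable is inconsistent. The rest of the algorithm calls the search in situations where such an assignment cannot exist.

Several ingredients come from earlier work. Our states, holes and moves are the valid labelings, inconsistent variables and even-neighbor steps of [10]. Guessing the clause at which an augmentation ends goes back to [5] and is used in [9, 10]. Keeping a list of near-solutions follows the matching algorithm that Lovász and Plummer derive from the Gallai–Edmonds theorem [13]. Refining a partition from above is in the spirit of Orlin and Vande Vate [14].

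## 2 Problem Definitions

For $\alpha,\beta\in\{0,1\}^H$, let $\alpha\triangle\beta$ be the set of positions where they differ. Its size is their *distance*, and tuples at distance one are *adjacent*. We write $\alpha\oplus S$ for $\alpha$ with the positions in $S$ flipped, and $\alpha[Z\leftarrow\beta]$ for $\alpha$ with its values on $Z$ replaced by those of $\beta$.

A nonempty relation $D\subseteq\{0,1\}^H$ is a *Δ-matroid* if, for all $\alpha,\beta\in D$ and $p\in\alpha\triangle\beta$,

$$\alpha\oplus p\in D\quad\text{or}\quad \alpha\oplus p\oplus q\in D\ \text{ for some } q\in(\alpha\triangle\beta)\setminus\{p\}. \tag{1}$$

The *fibre* of $\alpha\in D$ on $Z\subseteq H$ is $\{\beta\in\{0,1\}^Z:\alpha[Z\leftarrow\beta]\in D\}$. It follows directly from (1) that products, projections and fibres of Δ-matroids are Δ-matroids.

A *clause* $C$ has at most $d$ *occurrences*, where $d\ge2$, and a Δ-matroid $D_C$ on them, given by its truth table. A *formula* $F$ is a set of clauses in which each occurrence $p$ belongs to a variable $\mathrm{var}(p)$. Each variable has one occurrence (a *singleton*) or two (a *link*). By rule (TR1) below, the two occurrences of a link lie in different clauses. We identify a set of variables with the set of their occurrences.

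A *state* $x$ gives a value to every occurrence so that $x_C\in D_C$ for all $C$. The states form the Δ-matroid $\prod_C D_C$. A link whose two occurrences have different values is a *hole*. A state with no hole is a *solution*, a state with one hole is a *near-solution*, and a state with the fewest possible holes is *optimal*. The *parity* of $x$ at $C$ is the parity of the number of ones in $x_C$.

A formula without singletons is *covered* if, for every link $e$, we are given a near-solution $w_e$ with hole $e$.

Let $x$ be a state and $p$ an occurrence. If $x\oplus p$ is a state, $p$ is *absorbed*. Otherwise, every $q\ne p$ for which $x\oplus p\oplus q$ is a state is an *exit* of $p$, and passing to $x\oplus p\oplus q$ is a *move*. An exit lies in the clause of $p$. Moves are reversible and preserve all parities. A *step* is an absorption or a move.

If $y$ is a state and $p\in x\triangle y$, then (1) gives an absorption or a move with exit in $x\triangle y$. We call this *flipping $p$ toward $y$*.

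Suppose $e$ is a hole of $x$ but not of $y$. To *push $e$ toward $y$*, flip toward $y$ the occurrence of $e$ that lies in $x\triangle y$. Either the number of holes drops, or the hole travels to the link of the exit. In the second case we repeat, unless that link is a hole of $y$. Every step reduces the distance to $y$. Thus, if $Q$ is the hole set of $x$, the final hole set is

$$\text{a subset of } Q-e,\quad\text{or}\quad Q-e+e'\ \text{ for a hole } e'\notin Q \text{ of } y. \tag{2}$$

A *pattern* of $F$ is the restriction of a solution to the singletons. We always store a pattern together with such a solution.

### 2.1 Estimating the Running Time

A computation is *efficient* if it takes time $2^{O(d)}m^{O(1)}$. A push has at most $dm$ steps. The assignments to the occurrences of a bounded number of clauses can be listed efficiently. Our functions call one another to a fixed depth, on formulae with $O(dm)$ clauses. Hence it suffices to check that each function does an efficient amount of work and makes $2^{O(d)}m^{O(1)}$ calls.

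Some functions are guaranteed to succeed only under a hypothesis. We may call them without knowing whether it holds. Such a call is stopped at its time bound, and its output is checked before use.

## 3 Algorithm for Solving Degree-Two Formulae

We first collect the operations on formulae and states. We then prove the splicing principle and build the algorithm on it.

### 3.1 Transformation Rules

The following rules keep all relations Δ-matroids of arity at most $d$.

**(TR1) Separate.** If a variable occurs twice in one clause, rename one occurrence and join the two variables by an equality clause. This is done once, at the start.

**(TR2) Freeze.** Fix the values of some occurrences and replace the relations by the corresponding fibres, provided these are nonempty. Delete clauses that have no occurrences left.

**(TR3) Cut.** Turn a link into two singletons. Singletons may then be removed by projection.

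**(TR4) Pin.** Join a singleton to a new unit clause $\{0\}$ or $\{1\}$. The new link is a *pin*.

**(TR5) Delete.** Remove a set $T$ of clauses, giving $F-T$. Links with exactly one occurrence in $T$ become singletons.

If $F$ has no singletons, we regard a pattern of $F-C$ as a tuple on the occurrences of $C$.

**Theorem 1.** *Let $x'=x\oplus p\oplus q$ be a move. Let $Z$ be a set of occurrences that contains neither $p$ nor any exit of $p$ at $x$. Then $x$ and $x'$ have the same fibre on $Z$, and $x\oplus p\oplus S$ is not a state for any $S\subseteq Z$.*

*Proof.* If $x\oplus p\oplus S$ were a state, flipping $p$ toward it would give an exit in $S$. This proves the second claim.

Let $x\oplus S$ be a state, with $S\subseteq Z$, and flip $p$ in it toward $x'$. The second claim excludes absorption and every exit in $S$. So the exit is $q$, and $x'\oplus S$ is a state. The converse is symmetric, since $x'\oplus q=x\oplus p$. □

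The second part of the next theorem is a constructive form of the composition theorem of Bouchet and Cunningham [15].

**Theorem 2.** *(a) The hole sets of the optimal states are the bases of a matroid on the links. The hole set of every state contains a base.*

*(b) The patterns of a satisfiable formula form a Δ-matroid. Any nonempty set of patterns can be efficiently enlarged to a Δ-matroid of patterns.*

*Proof.* (a) A push from an optimal state must have the second outcome in (2). This is the base exchange axiom. Given any state $x$, push the holes of an optimal state toward $x$ until all of them are holes of $x$.

(b) Let solutions $x,y$ differ at a singleton $p$. Flip $p$ toward $y$. If this creates a hole, push it toward $y$. The result is a solution whose pattern differs from that of $x$ at $p$ and at no more than one other singleton, which lies in $x\triangle y$. This proves (1). To enlarge a set, add the pattern just constructed whenever (1) fails. We use this only with $O(d)$ singletons, where it is efficient; the efficiency claim is restricted to that case. □

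We call the matroid in (a) the *hole matroid*. The words loop, parallel and circuit refer to it.

Fix a set $K$ of links and a number $k\ge1$. A *$K$-state* is a state with exactly $k$ holes in $K$. It has an *escape* if an occurrence of one of these holes is absorbed, has an exit outside $K$, or has an exit on a hole.

**Theorem 3.** *Suppose that for each $e\in K$ we have a $K$-state $w_e$ in which $e$ is a hole. Given $K$-states $x,y$, we can efficiently move their holes within $K$ until either*

*(i) we reach a $K$-state with an escape, or*

*(ii) the two states agree on $K$. In this case the moves have preserved the fibres on every set of occurrences outside $K$.*

*In particular, given two near-solutions of a covered formula, we can efficiently find a solution or connect them by moves of the hole. All near-solutions of an unsatisfiable covered formula have the same parities.*

*Proof.* We stop as soon as either current state has an escape. Let $S=x\triangle y$, and suppose $S$ meets $K$. We show how to reduce $|S|$.

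If a hole of $x$ or $y$ in $K$ has an occurrence in $S$, flip it toward the other state. This reduces $|S|$ by two.

Otherwise $x$ and $y$ have the same holes in $K$, and some link $e\in K$ that is not a hole lies in $S$. Push toward $w_e$, one after another, the holes of $x$ in $K$ that are not holes of $w_e$. Before each flip of an occurrence $p$, test whether $p$ has an exit in $S$.

If it has none, Theorem 1 with $Z=S$ shows that the same move is possible in $y$. We make it in both states. The set $S$ is unchanged and still avoids the holes in $K$.

The pushes would eventually make $e$ a hole, so at some point $p$ has an exit in $S$. Take this exit in $x$ only. Then $|S|$ is unchanged, but $S$ now contains the occurrence $p$ of a hole of $y$. The first case applies.

If no escape is met, no move has an exit outside $K$, and Theorem 1 gives the claim about fibres. In a covered formula take $K$ to be all links and $k=1$. An escape is then an absorption, which gives a solution. □

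### 3.2 Helper Principle

Let $F$ have no singletons. Let $x$ be a state with hole set $Q+a$, where $a\notin Q$. We construct an efficient function $\mathrm{Search}(F,x,a)$ that returns either a state with all its holes in $Q$, or the answer *blocked*. It will satisfy the following.

**Splicing principle.** *If Search answers blocked and $F$ is satisfiable, then $F$ has a near-solution whose hole is $a$.*

Search keeps a list $L$ of states, initially $\{x\}$. Each $y\in L$ has hole set $Q+e(y)$ with $e(y)\notin Q$. Put $K=\{e(y):y\in L\}$. All states in $L$ agree with $x$ outside $K$. For $e\in K$, fix $w_e\in L$ with $e(w_e)=e$.

The *records at $C$* are the pairs $(e(y),y_C)$ with $y\in L$. A state $y$ with hole set $Q+e$ is *new* if $(e,y_C)$ is not a record for some $C$. We make *progress* when we meet a new state or a state with all its holes in $Q$.

Search also keeps a partition of $K$ into *blocks*. For a block $B$ that occurs in a clause $C$, write $\alpha|_B$ for the restriction of a tuple of $C$ to the occurrences of $B$. Define

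$$R_{B,C}=\{\alpha|_B:(e,\alpha)\text{ is a record at }C,\ e\in B\},$$

$$O_{B,C}=\{\alpha|_B\oplus p:(\mathrm{var}(p),\alpha)\text{ is a record at }C,\ p\text{ an occurrence of }B\text{ in }C\}.$$

Thus $R_{B,C}$ holds the tuples that $C$ has used. The set $O_{B,C}$ holds the tuples that the other clauses have offered to $C$ while the hole was at $C$.

The partition will always be *admissible*:

$$y[B\leftarrow y']\text{ is a state whenever } y,y'\in L \text{ and } e(y),e(y')\text{ lie in the same block }B. \tag{3}$$

The partition $\{K\}$ is admissible.

A relation $G$ on the occurrences of $B$ in $C$ is *good* if it contains $R_{B,C}$, avoids $O_{B,C}$, and every member of $G$ adjacent to a member of $O_{B,C}$ lies in $R_{B,C}$. A tuple $\alpha\in D_C$ is *good for $B$* if $\alpha|_B\in R_{B,C}$ and its fibre on $B$ is good.

A block $B$ is *solid* if the following holds for every clause $C$, every $\alpha\in D_C$ good for $B$, and every occurrence $z\notin B$ of $C$:

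$$\text{if } z \text{ has an exit in } B \text{ at }\alpha,\ \text{ then } (\alpha\oplus z)[B\leftarrow o]\in D_C \text{ for some } o\in O_{B,C}. \tag{4}$$

Solidity can be tested efficiently.

---

Function Search$(F,x,a)$

Work in rounds. Each round starts with the partition $\{K\}$ and ends at the first progress. A state with all its holes in $Q$ is returned. A new state is added to $L$, and the next round starts.

1. For each $y\in L$ and each occurrence of $e(y)$, form all states obtainable by one step at that occurrence.
2. For each $y\in L$ and $e\in K$, push $e(y)$ toward $w_e$.
3. Form all the states in (3).
4. Construct all the sets $N_{B,C}$ of Theorem 5.
5. If some block is not solid, split it by Theorem 6 and go to line 3.
6. Return *blocked*.

---

**Fig. 1.** The function Search

**Theorem 4.** *Suppose lines 1 and 3 made no progress. Let $(e,\alpha)$ be a record at $C$ with $e\in B$. Then $\alpha$ is good for $B$. If $\alpha|_B\oplus q\in O_{B,C}$, then $(\mathrm{var}(q),\alpha)$ is a record.*

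*Proof.* By (3), the fibre of $\alpha$ on $B$ contains $R_{B,C}$. Let $o\in O_{B,C}$ come from a record $(\mathrm{var}(p),\alpha')$. By line 3, $(\mathrm{var}(p),\alpha[B\leftarrow o\oplus p])$ is a record. Apply line 1 to a state with this record. Since $p$ is not absorbed, $o$ is not in the fibre. If $o\oplus q$ is in the fibre, then $q=p$ or $q$ is an exit. In both cases $(\mathrm{var}(q),\alpha[B\leftarrow o\oplus q])$ is a record. Both claims follow. □

In particular, $R_{B,C}$ and $O_{B,C}$ are disjoint.

For each block fix $y^B\in L$ with $e(y^B)\in B$. Obtain $F_B$ by freezing everything outside $B$ as in $y^B$. Its relations are good, by Theorem 4.

An assignment $u$ to $B$ with exactly one hole is *regular* if $u_C\in R_{B,C}$ for every clause $C$ of $F_B$, and $u_C\oplus p\in O_{B,C}$ whenever $p$ is an occurrence of the hole in $C$. The restrictions $y|_B$ with $y\in L$ and $e(y)\in B$ are regular. They cover $F_B$, and they still cover it if a relation is replaced by another good Δ-matroid.

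**Theorem 5.** *Suppose lines 1 and 3 made no progress.*

*(a) Let $F'$ arise from $F_B$ by replacing one relation with a good Δ-matroid, possibly the same one. From a solution or an irregular near-solution of $F'$ we can efficiently make progress.*

*(b) For each clause $C$ of $F_B$, we can efficiently make progress or establish the following. Every member of $R_{B,C}$ is adjacent to a member of $O_{B,C}$. There is a Δ-matroid $N_{B,C}\supseteq O_{B,C}$, disjoint from $R_{B,C}$, whose members adjacent to a member of $R_{B,C}$ all lie in $O_{B,C}$.*

*Proof.* (a) By Theorem 3 and pushing, we obtain steps of the hole in $F'$ that lead from a regular state to a solution or to an irregular near-solution. Consider the first step that leaves the regular states. The relation used is good, so the step is a move and the new tuple lies in the corresponding set $R_{B,C}$. The result $u$ is therefore a near-solution of $F_B$. Since $u$ is irregular, $y^B[B\leftarrow u]$ is new.

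(b) Given $r\in R_{B,C}$, take a regular $u$ with $u_C=r$. Push its hole toward a regular state whose hole occurs in $C$, and stop as soon as the hole occurs in $C$. The tuple at $C$ is still $r$. By (a), we make progress unless the result is regular, and then $r$ is adjacent to a member of $O_{B,C}$.

The members of $O_{B,C}$ are patterns of $F_B-C$. Enlarge them to a Δ-matroid $N_{B,C}$ by Theorem 2. If $o\in N_{B,C}$ is equal or adjacent to some $r\in R_{B,C}$, we obtain a solution or near-solution of $F_B$ with tuple $r$ at $C$. By (a), we make progress unless $o\ne r$ and $o\in O_{B,C}$. □

**Theorem 6.** *Suppose lines 1 and 3 made no progress. If $B$ is not solid, we can efficiently make progress or split $B$ into at least two parts so that the partition stays admissible.*

*Proof.* Let $C,\alpha,z$ violate (4). Form $F^\circ$ from $F_B$ by giving $C$ the fibre of $\alpha$ on $B\cup\{z\}$, with $z$ a singleton. Freeze $z$ as in $\alpha$ to get $F^0$, and to the opposite value to get $F^1$. Theorem 5(a) applies to $F^0$. The relation of $C$ in $F^1$ is nonempty and avoids $O_{B,C}$.

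First, any state of $F^1$ with at most one hole gives progress.

- Given a solution $v$ of $F^1$, flip $z$ toward a state of $F^0$. We get a solution of $F^0$, or a near-solution $v\oplus q$. The latter is irregular, because $v_C\notin O_{B,C}$.
- Given a near-solution $v$ of $F^1$, choose a regular state $u$ of $F^0$ with $u_C=\alpha|_B$. Apply Theorem 3 in $F^\circ$ to $u$ and $v$, with the set $B$ and $k=1$. Outcome (ii) would make both values of $z$ possible at $u$, whereas $\alpha\oplus z\notin D_C$. So there is an escape, and it gives a solution of $F^0$ or $F^1$.

We may thus assume that every state of $F^1$ met below has two holes.

Build a graph with vertex set $B$ whose edges are hole sets of stored states of $F^1$. For each $y\in L$ with $e(y)\in B$, regard $y|_B$ as a state of $F^0$. Flip $z$ and store the result for every exit. Call one of these results $\hat y$. Now the graph has no isolated vertex.

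Suppose a vertex $e$ is adjacent to neither end of an edge $\{e_1,e_2\}$. Take a stored state with holes $\{e,e'\}$ and push $e'$ toward the state for $\{e_1,e_2\}$. By (2), this adds the edge $\{e,e_1\}$ or $\{e,e_2\}$. Repeating this makes the graph complete multipartite, with at least two parts.

Next, for each part $B'$ and all $y,y'\in L$ with $e(y),e(y')\in B'$, apply Theorem 3 in $F^1$ to $\hat y$ and $\hat y'$. Use the set $B\setminus B'$ and $k=1$. The edges leaving $B'$ supply the required states. An escape yields an edge inside $B'$. In that case we add the edge and return to the previous paragraph. This happens at most $|B|^2$ times.

At the end all these applications have outcome (ii). So $\hat y$ and $\hat y'$ have the same fibre on $B'$. At $y|_B$ the occurrence $z$ has no exit in $B'$, since all its exits were stored. The same holds at $y'|_B$. By Theorem 1, $y|_B$ and $y'|_B$ have the same fibre on $B'$ in $F^0$.

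Hence $u=(y|_B)[B'\leftarrow y']$ is a near-solution of $F^0$. We make progress unless $u$ is regular. If it is regular, each $u_{C'}$ lies in $R_{B,C'}$. Applying (3) clause by clause shows that $y[B\leftarrow u]=y[B'\leftarrow y']$ is a state of $F$. This is (3) for $B'$. □

For the rest of this subsection, suppose Search has answered *blocked*.

Let $y\in L$, and let $B$ be a block not containing $e(y)$. By line 2 the hole can be pushed into $B$. Suppose it first enters through an exit $q$ in the clause $C$. The state reached is not new, and its restriction to $B$ is $y|_B\oplus q$. Hence $y_C|_B\in O_{B,C}$, while $y_{C'}|_B\in R_{B,C'}$ for every other clause $C'$ in which $B$ occurs. We call $C$ the *anchor* of $B$ in $y$.

The block containing $e(y)$ has no anchor, since all its restrictions lie in the sets $R_{B,C}$.

The *local formula* $\Lambda_C$ consists of $C$ and one clause with relation $N_{B,C}$ for each block $B$ occurring in $C$. Each occurrence of $B$ in $C$ is linked to the corresponding position of $N_{B,C}$. We call these the links of $B$ in $\Lambda_C$. The other occurrences of $C$ are singletons.

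Let $\alpha$ be the tuple of a record at $C$. A *natural state for $\alpha$* gives $C$ the tuple $\alpha$. It gives $N_{B,C}$ the tuple $\alpha|_B$ if this lies in $O_{B,C}$, and an adjacent member of $O_{B,C}$ otherwise.

**Theorem 7.** *Every natural state of $\Lambda_C$ is optimal.*

*Proof.* Suppose a natural state $s$ for $y_C$, with $y\in L$, is not optimal. By Theorem 2 its hole set contains a circuit $X$. No block meeting $X$ has anchor $C$ in $y$.

Use a push from line 2 to send $e(y)$ toward one of these blocks. Stop at the first state $y'$ whose travelling hole lies in a block $B$ meeting $X$. If $y'\ne y$, then $B$ has just been entered at its anchor, which is not $C$. So $y'_C$ and $y_C$ agree on all blocks meeting $X$. Hence some natural state $s'$ for $y'_C$ also has $X$ among its holes.

The hole of $s'$ in $B$ lies in $X$, so the other holes of $s'$ contain a base. Push this hole toward an optimal state for that base. By (2), the number of holes must eventually drop.

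We show that it cannot. We maintain that the current state is natural for a tuple $\alpha$, and that $(e,\alpha)$ is a record for some $e$ in the block $B$ of the travelling hole.

At the clause $N_{B,C}$, Theorem 5(b) excludes absorption and shows that the new tuple lies in $O_{B,C}$.

At $C$, we flip an occurrence $p$ with $\alpha|_B\oplus p\in O_{B,C}$. By Theorem 4, $(\mathrm{var}(p),\alpha)$ is a record. By line 1, $p$ is not absorbed, and its exit $q$ gives a record $(\mathrm{var}(q),\alpha\oplus p\oplus q)$. So $q$ lies in some block $B'$. If $B'\ne B$, this record shows that $\alpha|_{B'}\in O_{B',C}$, so $B'$ had no hole.

In every case the number of holes and the invariant are preserved, a contradiction. □

Fix a solution $g$ of $F$. We now transform the local formulae. This is part of the analysis only.

To *drop* a block $B$ at $C$, delete the clause $N_{B,C}$. The blocks not dropped are *kept*. We also pin singletons to their values in $g$. A formula obtained from $\Lambda_C$ by these operations is *balanced* if:

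- **(B1)** some optimal state has a tuple at $C$ that agrees with $x_C$ on all kept blocks;
- **(B2)** for each kept block $B$, some optimal state has a tuple at $C$ that is good for $B$.

By Theorems 4 and 7, $\Lambda_C$ is balanced.

**Theorem 8.** *Let $\Lambda$ be balanced.*

*(a) The links of a kept block are non-loops and are pairwise parallel.*

*(b) Pinning all singletons gives a balanced formula.*

*(c) Suppose an optimal state $s$ has a hole in the kept block $B$, and $s_C$ agrees with $x_C$ on all other kept blocks. Let $\mathcal P$ consist of $B$ and the kept blocks parallel to it. Then every block of $\mathcal P$ other than $B$ has anchor $C$ in $x$, and dropping all of $\mathcal P$ gives a balanced formula.*

*Proof.* When the block is clear, write $R,O,N$ for its three sets at $C$.

(a) Take a state from (B2). It has exactly one hole in $B$. We may give the two sides of $B$ any adjacent pair $r\in R$, $o\in O$, and the state stays optimal. In this way each link $e$ of $B$ becomes the hole. So there are no loops in $B$.

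Suppose two links $e,e'$ of $B$ lie in one base. Start from the state just described with hole $e$. Push its other holes toward an optimal state for this base. One of them must enter $B$. Consider the first flip, of an occurrence $z\notin B$ of $C$, that has an exit in $B$. By Theorem 1 the current tuple $\alpha$ is still good for $B$. Use (4) to give $C$ the tuple $(\alpha\oplus z)[B\leftarrow o]$, and give $N$ the tuple $o$. Two holes disappear, contradicting optimality.

(b) Let $Z$ be the set of singletons and $h$ the optimal number of holes. All optimal states have the same fibre $\Phi$ on $Z$. Indeed, by (a) all loops are pins, so optimal states agree on the loops. If $h=0$, every link is a loop and we are done. Otherwise apply Theorem 3 to the non-loops, with $k=h$. An optimal state has no escape, so outcome (ii) holds.

Choose $\varphi\in\Phi$ nearest to $g|_Z$, say at distance $\delta$. Any state of $\Lambda$ with $h+j$ holes can be made optimal by pushes toward an optimal state. A push flips at most one singleton, and only when the number of holes drops. So the restriction of this state to $Z$ is within distance $j$ of $\Phi$.

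It follows that the optimum after pinning is $h+\delta$. Every optimal state of $\Lambda$ attains it when its values on $Z$ are replaced by $\varphi$. This proves (B1).

For (B2), let $G$ and $G'$ be the fibres on $B$ before and after this replacement, with $G$ good. Optimality in $\Lambda$ shows that $G'$ avoids $O$. Let $r$ be adjacent to some $o\in O$. If $r$ lies in either fibre, putting $r,o$ on the two sides of $B$ gives an optimal state of $\Lambda$. Its fibre on $Z$ is $\Phi$, so $r$ lies in both $G$ and $G'$. Since every member of $R$ is adjacent to a member of $O$, the fibre $G'$ is good.

(c) The other blocks of $\mathcal P$ have no hole in $s$. Since $R\cap N=\varnothing$, they have anchor $C$ in $x$.

The links of $\mathcal P$ have rank one. A state of the new formula extends to a state of $\Lambda$, whose hole set contains a base. So it has at least $h-1$ holes. The state $s$ attains this bound, which proves (B1).

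Let $B'\notin\mathcal P$ be kept. Take a state from (B2) for $B'$, with hole $e'$ in $B'$. Some base contains $e'$ and a link of $B$. Push the other holes toward an optimal state for this base. By (a) and optimality, no flip has an exit in $B'$. So the tuple at $C$ stays good for $B'$, by Theorem 1. The final state has a hole in $B$, and it is therefore optimal after $\mathcal P$ is dropped. □

**Theorem 9.** *Search is efficient, and the splicing principle is sound.*

*Proof.* Every round except the last adds a record, and there are at most $dm^2 2^d$ records. A round splits blocks at most $dm$ times. Every new state agrees with $x$ outside $K$ and its own travelling hole, so the invariant on $L$ is maintained. Thus Search is efficient.

Suppose it answers *blocked*, and let $g$ be a solution. All anchors below refer to $x$. Each clause $C$ holds a balanced formula without singletons, initially $\Lambda_C$ with its singletons pinned. Let $\gamma_C$ be the tuple equal to $x_C$ on the blocks kept at $C$ and to $g_C$ elsewhere. Apply the following operations while possible, pinning the new singletons after each one.

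*Operation 1.* Suppose $B$ is kept at $C$ but has been dropped at its anchor. Then $C$ is not that anchor, so a state from (B1) has a hole in $B$. Apply Theorem 8(c).

*Operation 2.* Suppose $\gamma_C\notin D_C$. A state from (B1) then has a hole at a pin. Flip the occurrence of this pin in $C$ toward $g_C$. By optimality, it is not absorbed and its exit is not on a hole. The exit is a position where the tuple differs from $g_C$, so it is not pinned. Thus it lies in a kept block $B$. By Theorem 8(a), $B$ had no hole, so its anchor is $C$. Apply Theorem 8(c) to the state after the move.

Each operation drops a block at some clause, so the process ends. A block is always dropped first at its anchor. In particular, the block containing $a$ is never dropped.

At the end, every block is kept at all of its clauses or at none, and $\gamma_C\in D_C$ for all $C$. So the assignment equal to $x$ on the kept blocks and to $g$ elsewhere is a state. The holes in $Q$ lie outside $K$, so its only hole is $a$. □

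### 3.3 Algorithm DSAT for Solving Degree-Two Formulae

We first solve covered formulae in which one known clause must change its parity.

**Theorem 10.** *Let $F$ be covered. Suppose every solution has a different parity at the clause $C$ from all the $w_e$. Then we can efficiently find a solution if one exists.*

*Proof.* Let $N$ be the Δ-matroid of patterns of $F-C$. We compute a subset $N'$, starting with the patterns of those $w_e$ for which $e$ occurs in $C$. Repeat the following two operations until no pattern is added.

- Enlarge $N'$ to a Δ-matroid by Theorem 2.
- For all $o\in N'$, $\gamma\in D_C$ and $a\in o\triangle\gamma$, replace $D_C$ by $\{\gamma\}$. The solution stored with $o$ gives a state with hole set $o\triangle\gamma$. Run Search on the hole $a$. If it returns a state, add its pattern.

If $N'$ meets $D_C$, we have a solution. Suppose it does not, although $F$ is satisfiable.

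Let $F'$ be the two-clause formula that links $D_C$ to $N'$ position by position. Define $F''$ in the same way from $N$. The formula $F'$ is covered and unsatisfiable, so its near-solutions have a common parity at $C$. Call a near-solution of $F''$ *foreign* if it has the other parity at $C$.

Choose a solution $(\gamma,\gamma)$ of $F''$ and a near-solution $x=(\beta,o)$ of $F'$ at the least possible distance $\delta$. Choose $o'\in N'$ with $o'\triangle\gamma$ an inclusion-minimal subset of $o\triangle\gamma$. We have $o'\ne\gamma$. They are not adjacent either, since $(\gamma,o')$ would be a foreign near-solution of $F'$. So some $a\in o'\triangle\gamma$ is not the hole of $x$.

By minimality, Search was blocked for $o',\gamma,a$. The splicing principle gives $\gamma\oplus a\in N$. The state $(\gamma,\gamma\oplus a)$ is foreign and has distance $\delta-1$ from $x$. Flip an occurrence of its hole toward $x$. Absorption would contradict the choice of $\delta$. Thus we obtain a foreign state at distance $\delta-3$ from $x$.

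Now choose a near-solution $x$ of $F'$ and a foreign $y$ at the least possible distance $\varepsilon\le\delta-3$. Call any such pair *closest*. In a closest pair, the hole of $y$ has no occurrence in $S=x\triangle y$. Otherwise a flip toward $x$ would give a solution at distance $\varepsilon-1$ or a foreign state at distance $\varepsilon-2$. Hence $x$ and $y$ have the same hole.

The set $S$ is nonempty, since the parities differ. In $F'$, push the hole of $x$ toward a near-solution whose hole meets $S$. Let $x'=x\oplus p\oplus q$ be the first move. If $q\in S$, then $(x',y)$ is a closest pair whose difference contains $p$, which was just excluded. So $q\notin S$.

Flip $p$ in $y$ toward $x'$, within $F''$. Absorption would give a solution at distance $\varepsilon+1<\delta$ from $x$. An exit in $S$ would give a closest pair with $x$ in which the other occurrence of the new hole lies in the difference. So the exit is $q$.

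We obtain a closest pair $(x',y\oplus p\oplus q)$ with the same difference $S$, and the argument repeats. The push never reaches $S$, a contradiction. □

Now let $F$ have no singletons, let $x$ be a near-solution, and let $K$ be a set of links containing its hole. Obtain $F_K$ by freezing everything outside $K$ as in $x$. For an occurrence $z\notin K$, define $F_K^z$ in the same way but with the value of $z$ reversed. If this makes a relation empty, we regard $F_K^z$ as unsatisfiable.

A solution of $F_K^z$ gives a near-solution of $F_{K+\mathrm{var}(z)}$ with hole $\mathrm{var}(z)$. So this larger formula is covered if $F_K$ is.

**Theorem 11.** *If $F_K$ is covered and unsatisfiable, an efficient function $\mathrm{Extend}(K,z)$ finds a solution of $F_K^z$ whenever one exists.*

*Proof.* Suppose a solution exists. Let $F^\circ$ be $F_K$ with $z$ left unfrozen, as a singleton. Pin $z$ to the value opposite to $x(z)$. Then $x$ has two holes, one of them the pin. Run Search on the pin.

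A near-solution whose hole is the pin would be a solution of $F_K$. By the splicing principle, Search is therefore not blocked. It returns a state $y$ of $F_K^z$ with at most one hole. If $y$ has no hole, we are done.

Otherwise apply Theorem 3 in $F^\circ$ to $w_e$ and $y$, for every $e\in K$. An escape gives a solution of $F^\circ$, which must be a solution of $F_K^z$. Outcome (ii) shows that both values of $z$ are possible at $w_e$. So we may assume that the same states $w_e$ cover $F_K^z$.

Let $C$ be the clause of $z$, and let $g$ be any solution of $F_K^z$. Flip $z$ toward $x$ in $F^\circ$. It is not absorbed, so we obtain a near-solution $g\oplus q$ of $F_K$, with $q$ in $C$. By Theorem 3 it has the same parities as the $w_e$. Hence $g$ has the other parity at $C$, and Theorem 10 applies to $F_K^z$. □

We use the following consequence.

$(*)$ *Given one near-solution of an unsatisfiable formula without singletons, we can efficiently find a near-solution with hole $e$ for every link $e$ that admits one.*

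To do this, start with $K$ consisting of the given hole, and enlarge $K$ by Extend while possible. Each $F_K$ is unsatisfiable. If a near-solution had its hole outside the final $K$, a push from $x$ toward it would first leave $K$ through some exit $z$. This would solve $F_K^z$.

**Theorem 12.** *If $F_K$ is covered and unsatisfiable and $e\notin K$, an efficient function $\mathrm{Close}(K,e)$ finds a solution of $F_{K+e}$ whenever one exists.*

*Proof.* Let $e$ occur in $C_1$ and $C_2$. For every clause $C_3$, put $T=\{C_1,C_2,C_3\}$ and collect patterns of $F_K-T$ as follows.

Start with the pattern of a near-solution $w$ of $F_K$ whose hole occurs in $T$. If no link of $K$ occurs in $T$, skip this $T$. For each collected pattern $o$ and each singleton $p$, pin the singletons of $F_K-T$ to $o\oplus p$. The solution stored with $o$ becomes a near-solution. Apply $(*)$ to it. Every near-solution found with its hole at a pin $q$ gives the pattern $o\oplus p\oplus q$, which we collect.

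If $o\oplus p$ is not a pattern, the pinned formula is unsatisfiable, so all patterns of the form $o\oplus p\oplus q$ are found. Thus the collected set is closed under moves in the Δ-matroid of patterns.

Finally, combine the solution stored with each collected pattern with every assignment to the occurrences in $T$. Test whether the result solves $F_{K+e}$. All of this is efficient.

We show that some test succeeds if $F_{K+e}$ has a solution $g$. Since $F_K$ is unsatisfiable, $g$ differs from $x$ at both occurrences of $e$. Flip each of them toward $x$. This gives a state $y$ of $F_K$ that agrees with $g$ outside $C_1,C_2$. It has one or two holes, each occurring in $C_1$ or $C_2$.

If $y$ has one hole, put $y'=y$ and $C_3=C_1$. If it has two holes $e_1,e_2$, push $e_2$ toward $w_{e_1}$. Since $F_K$ is unsatisfiable, this push ends with an absorption. Let $C_3$ be the clause where that happens, and let $y'$ be the resulting near-solution. Every two-hole state in this push has a different parity at $C_3$ from $y'$, and hence from every near-solution of $F_K$.

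By Theorem 3, moves of the hole lead from $y'$ to $w$. We now have a sequence of steps from $y$ to $w$, in which any stationary hole occurs in $T$.

Consider the moments when the travelling hole occurs in $T$. At these moments the state defines a pattern of $F_K-T$. A step at a clause of $T$ does not change the pattern. Otherwise the hole leaves through a singleton $p$ of $F_K-T$ and returns through a singleton $q$. The pattern changes from $o$ to $o\oplus p\oplus q$.

Here $o\oplus p$ is not a pattern. If it were, we could remove the travelling hole without changing the tuples in $T$. That would give a solution of $F_K$, or a near-solution with the wrong parity at $C_3$. Neither exists.

So the patterns of $y$ and $w$ are connected by moves, and the pattern of $y$ is collected. Together with the tuples of $g$ in $T$, it gives a solution. □

The complete algorithm is shown in Fig. 2.

---

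Function Repair$(F,x)$, where $F$ has no singletons and $x$ is a near-solution with hole $a$

Put $K=\{a\}$. Try both values of $a$. If one of them solves $F_K$, return the resulting solution of $F$. Otherwise repeat:

Case 1: Extend$(K,z)$ fails for every occurrence $z\notin K$. Return *unsatisfiable*.

Case 2: Extend$(K,z)$ succeeds for some $z$. Put $e=\mathrm{var}(z)$.

(1) If Close$(K,e)$ finds a solution, extend it by $x$ and return it.

(2) Otherwise add $e$ to $K$.

Algorithm DSAT$(F)$

Choose any state $x$. For each hole $a$ of $x$, cut all other holes, project away all singletons, and call Repair. If a call succeeds, extend its solution clause by clause to a state of $F$, and start again with this state as $x$. If no call succeeds, return $x$.

---

**Fig. 2.** The algorithm for degree-two formulae

**Theorem 13.** *Let $F$ have $m$ clauses, each a Δ-matroid of arity at most $d$ given by its truth table. Let every variable occur at most twice. Algorithm DSAT finds an optimal state in deterministic time $2^{O(d)}m^{O(1)}$. In particular, it decides whether $F$ is satisfiable.*

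*Proof.* In Repair, the formula $F_K$ is covered and unsatisfiable when the loop starts. We check the cases.

Case 1: Suppose $F$ has a solution, and push $a$ toward it. If the hole is absorbed before leaving $K$, then $F_K$ is satisfiable, which it is not. So the hole first leaves through an exit $z$, and $F_K^z$ is satisfiable. By Theorem 11, Extend would have succeeded. The answer is therefore correct.

Case 2.1: The state returned is a solution.

Case 2.2: The formula $F_{K+e}$ is covered, and it is unsatisfiable by Theorem 12. So the invariant holds. This case occurs at most $dm$ times.

In DSAT, the call for $a$ succeeds exactly when some state has all its holes among the holes of $x$ other than $a$. Each success reduces the number of holes, so there are at most $dm$ restarts. The final hole set is inclusion-minimal, and the state is optimal by Theorem 2(a).

All the functions used are efficient, and they are nested to a fixed depth. The time bound follows. □

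**Theorem 14.** *Let $\Gamma$ be a finite set of nonempty Boolean relations containing $\{0\}$ and $\{1\}$. Consider satisfiability of $\Gamma$-formulae in which every variable occurs at most twice. This problem is in P if $\Gamma$ falls under one of Schaefer's polynomial cases, or if every relation in $\Gamma$ is a Δ-matroid. Otherwise it is NP-complete.*

*Proof.* Schaefer [3] proved that unrestricted $\Gamma$-satisfiability is in P in his listed cases and NP-complete otherwise. If all relations are Δ-matroids, Theorem 13 applies with constant $d$.

In the remaining case we use Feder's theorem [4], stated in [10, Theorem 7]. It says that if $\Gamma$ contains both constants and a relation that is not a Δ-matroid, and unrestricted $\Gamma$-satisfiability is NP-hard, then the problem stays NP-hard when every variable occurs in exactly two clauses. Membership in NP is clear. □

## 4 Conclusion

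Degree-two satisfiability is solvable in polynomial time for every finite set of Δ-matroid relations. For finite languages with constants, Feder's condition is therefore the exact boundary of tractability outside Schaefer's cases, unless P = NP. The matching step that ends the X3SAT algorithm of [1] now has a counterpart for all these relations. For example, a formula with Δ-matroid clauses of length at most $d$ and with $k$ variables of degree above two can be solved in time $2^{k+O(d)}m^{O(1)}$ by branching on those variables.

Our bound is exponential in the clause length. It does not give polynomial time for long clauses presented as short lists of tuples, which [10] achieves for even Δ-matroids. We have also not treated costs on the variables, or the hardness side for languages without constants.
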